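# Mathematical Programs with Complementarity Constraints: Exact convergence exponents of a smoothing method at minimizers of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity constraints $r_is_i=0$ can be smoothed by prescribing $r_is_i=\tau$. Consider a minimizer with growth of order $\omega$ at which MPEC-LICQ holds. Bouza and Still showed that the minimizers of the smoothed problem over a fixed neighborhood converge with rate $O(\tau^{1/(2\omega)})$, and they gave an example with rate $\tau^{1/(\omega+1)}$. We determine the exact worst-case exponent for every $\omega\ge2$. For $C^2$ data it is $\min\{2/(3\omega),\,1/(2\omega-2)\}$. For $C^{2,1}$ data and $\omega\geq 3$ it is $1/(2\omega-2)$, and we also find it for all intermediate Hölder classes. If the minimizer is replaced by a compact minimizing set of order $\omega\geq 2$, the exact exponent is $1/(2\omega-1)$. The exponent $1/(2\omega)$ becomes exact when MPEC-LICQ is weakened to MPEC-MFCQ. Corresponding formulas are proved for products of any number of factors.

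**Keywords:** complementarity constraints, smoothing method, growth condition, rate of convergence, lower bounds.

**MSC Subject Classification:** Primary 90C33; Secondary 90C31, 65K05.

## 1. Introduction

For an integer $\mu\ge2$ and a parameter $\tau\ge0$ we study the programs

$$
P_\tau:\quad \min_x f(x)\quad\text{s.t.}\quad
\begin{array}{rcll}
g_j(x)&\ge&0,& j\in J,\\
r_{i1}(x)\cdots r_{i\mu}(x)&=&\tau,& i\in I,\\
r_{i1}(x),\dots,r_{i\mu}(x)&\ge&0,& i\in I.
\end{array}\tag{1}
$$

The index sets are finite, and the data are $C^2$ functions on $\mathbb R^n$. We write $\mathcal F_\tau$ for the feasible set and put $P=P_0$, $\mathcal F=\mathcal F_0$. For $\mu=2$, $P$ is a program with complementarity constraints (MPEC), and $P_\tau$ is the smoothing analyzed by Bouza and Still [3]. Longer products are proposed in [3, Remark 5.3].

Fix a compact set $X$. Let $\mathcal S_\tau$ be the set of minimizers of $f$ on $\mathcal F_\tau\cap X$, and let $\varphi$ be the minimal value for $\tau=0$. We call $\mathcal S=\mathcal S_0$ a *minimizing set of order $\omega$* if $\emptyset\ne\mathcal S\subset\operatorname{int}X$ and, for some $\kappa>0$,

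$$
f(x)\ge\varphi+\kappa\,\operatorname{dist}(x,\mathcal S)^\omega\qquad\forall x\in\mathcal F\cap X.\tag{2}
$$

If $\mathcal S=\{\bar x\}$, we call $\bar x$ a *minimizer of order $\omega$*. A small ball $X$ gives the local minimizers constructed in [3, Corollary 5.2]. If the feasible sets are uniformly bounded, a large ball gives the global minimizers. Throughout, $\bar x_\tau$ denotes an arbitrary element of $\mathcal S_\tau$. We make no claim about other stationary points of $P_\tau$.

Two constraint qualifications at a point $x\in\mathcal F$ will be used.

* *MPEC-LICQ:* the gradients of those $g_j$ and $r_{il}$ that vanish at $x$ are linearly independent.
* *MPEC-MFCQ:* the gradients of the vanishing $r_{il}$ are linearly independent, and some vector $v$ orthogonal to them satisfies $\nabla g_j(x)^Tv>0$ for all vanishing $g_j$.

The second is MFCQ for the tightened program of [13], and it follows from the first.

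For $\mu=2$ and a minimizer of order $\omega$ satisfying MPEC-LICQ, [3, Corollaries 5.1, 5.2] give $\|\bar x_\tau-\bar x\|=O(\tau^{1/(2\omega)})$, while [3, Example 2.4] has the rate $\tau^{1/(\omega+1)}$. We close this gap. For every $\omega>2$ the true exponent lies strictly between these two values.

Call $\theta$ the *exact exponent* of a class of problems if $\operatorname{dist}(\bar x_\tau,\mathcal S)=O(\tau^\theta)$ for each problem in the class, and $\operatorname{dist}(\bar x_\tau,\mathcal S)\ge c\,\tau^\theta$ for one of them, with $c>0$ and all small $\tau>0$. For $\mu=2$ and order $\omega\ge2$ we obtain the following values.

| Assumptions | Exact exponent | Result |
|---|---|---|
| MPEC-MFCQ on $\mathcal S$ | $\dfrac1{2\omega}$ | Proposition 4.1 |
| MPEC-LICQ on $\mathcal S$ | $\dfrac1{2\omega-1}$ | Theorem 4.1 |
| MPEC-LICQ, $\mathcal S=\{\bar x\}$ (the setting of [3]) | $\min\Big\{\dfrac2{3\omega},\dfrac1{2\omega-2}\Big\}$ | Corollary 5.1 |
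| the same, with $C^{2,1}$ data and $\omega\ge3$ | $\dfrac1{2\omega-2}$ | Corollary 5.1 |

The last two rows are instances of one formula. For $2<k\le3$, say that the data have *smoothness $k$* if their second derivatives are locally Hölder continuous with exponent $k-2$. Smoothness $2$ means $C^2$. Our main result, Theorem 5.1, concerns a minimizer of order $\omega\ge k$ at which MPEC-LICQ holds. It states that the exact exponent is $\theta=\min\{\theta_1,\theta_2,\theta_3\}$, where

$$
\theta_1=\frac1{\mu(\omega-1)},\qquad
\theta_2=\frac1{(2\mu-1)\min\{\omega/2,\ \omega+1-k\}},\qquad
\theta_3=\frac{k}{(\mu k-k+1)\,\omega}.\tag{3}
$$

Each of the three terms is the strict minimum for some $(\omega,k)$, already when $\mu=2$.

Section 2 contains the examples that give the lower bounds. Section 3 provides local coordinates and optimality conditions. The upper bounds are proved in Section 4 for minimizing sets and in Section 5 for single minimizers.

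Norms are Euclidean, $e_j$ is the $j$th unit vector, and $\mathbf 1_Z=\sum_{j\in Z}e_j$. Constants may depend on the problem but not on $\tau$. For $0<\tau<1$ we abbreviate

$$
\varepsilon=\tau^{1/\mu},\qquad \sigma=\tau^{1/(2\mu-1)},\qquad\text{so that}\quad\sigma^2\le\varepsilon\le\sigma .
$$

We now turn to earlier work. The smoothing goes back to Luo, Pang and Ralph [9], and its limit points were studied in [4, 5]. At minimizers of order two, Ralph and Wright [12] proved the rate $O(\tau^{1/4})$, and both [12] and [3] contain an example with rate $\tau^{1/3}$. The bound $O(\tau^{1/4})$ is also the one reported in the survey [11]. Our case $\omega=\mu=2$ gives $O(\tau^{1/3})$, but our main concern is $\omega>2$, where no second order sufficient condition is available.

Under generic nondegeneracy conditions the rate is $O(\sqrt\tau)$ [3, Theorem 5.1]. Lämmel and Shikhman [8] trace nondegenerate C-stationary points and their indices under this smoothing. For constraints with several factors, Wang, Themelis and Patrinos [15] analyze the local rate of a different smoothing method, using a second order sufficient condition.

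Two principles of general perturbation theory are related to our estimates. Moving the feasible set by $\varepsilon$ moves minimizers of order $\omega$ by $O(\varepsilon^{1/\omega})$ (see [1, 7]). This is the mechanism used in [3]. Adding a function with Lipschitz constant $\varepsilon$ to the objective moves them by $O(\varepsilon^{1/(\omega-1)})$ (see [2, Section 4.4] for $\omega=2$). This mechanism corresponds to $\theta_1$. The exponents $\theta_2$ and $\theta_3$ come from products in which one multiplier vanishes and the others do not. We know of no earlier improvement of the exponent $1/(2\omega)$ for $\omega>2$ under the assumptions of [3].

## 2. Examples of slow convergence

In all examples $\omega\ge2$, $X=[-\frac12,\frac12]^n$ and $\tau>0$ is small. The factors of each product are constrained to be nonnegative. MPEC-LICQ holds in Examples 2.1–2.4, because the active constraint functions are affine functions of distinct coordinates.

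The first example is [3, Example 2.4], written for $\mu$ factors.

**EXAMPLE 2.1** $\quad\min\ x_1+\dots+x_{\mu-1}+|y|^\omega\quad$ s.t. $\quad x_1\cdots x_{\mu-1}\,y=\tau$.

The origin is a minimizer of $P$ of order $\omega$. Put $b=\tau^{1/(\mu\omega-\omega+1)}$. The point $x_j=b^\omega$, $y=b$ is feasible and has value $\mu b^\omega$. At $\bar x_\tau$ we therefore have $x_j\le\mu b^\omega$, and the constraint gives $y\ge\mu^{1-\mu}b$. For $\omega=2$ this reads $\|\bar x_\tau\|\ge c\,\tau^{1/(2\mu-1)}$.

Slower convergence can occur when the cost of the smoothing is reduced by moving another variable.

**EXAMPLE 2.2** $\quad\min\ (1-z)(x_1+\dots+x_\mu)+|z|^\omega\quad$ s.t. $\quad x_1\cdots x_\mu=\tau,\quad z\ge0$.

The origin is a minimizer of order $\omega$, and the data have smoothness $\min\{\omega,3\}$. By the inequality of arithmetic and geometric means, $x_j=\varepsilon$ at $\bar x_\tau$. Then $z$ minimizes $z^\omega-\mu\varepsilon z$, so

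$$
z=(\mu\varepsilon/\omega)^{1/(\omega-1)}=c\,\tau^{\theta_1}.
$$

For integer $\omega$, the absolute values in Examples 2.1 and 2.2 can be dropped, and the data become polynomials.

**EXAMPLE 2.3** Let $2\le k\le3$, $\omega\ge k$ and $\omega>2$. With $\rho=\sqrt{y^2+z^2}$, consider

$$
\min\ x_1+\dots+x_{\mu-1}+|y|^p-y\rho^\beta+\rho^\omega\quad\text{s.t.}\quad x_1\cdots x_{\mu-1}\,y=\tau
$$

for the two choices

$$
\text{(a)}\quad p=2,\ \ \beta=\max\{\omega/2,\,k-1\};\qquad\qquad
\text{(b)}\quad p=k,\ \ \beta=\omega(k-1)/k .
$$

In both cases $1<\beta<\omega$, $\beta\ge k-1$ and $\beta p/(p-1)\ge\omega$.

The functions $y\rho^\beta$ and $\rho^\omega$ are smooth for $(y,z)\ne0$. They are positively homogeneous, of degrees that exceed $2$ and are at least $k$. Their second derivatives are thus homogeneous of positive degrees at least $k-2$. Hence the objective has smoothness $k$.

For $y\ge0$ and $\rho\le1$, Young's inequality gives $y\rho^\beta\le y^p/p+(1-1/p)\rho^\omega$. At feasible points of $X$ we obtain

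$$
f\ \ge\ x_1+\dots+x_{\mu-1}+(1-1/p)\,y^p+\rho^\omega/p.\tag{4}
$$

So the origin is a minimizer of order $\omega$.

Put $b=\tau^{1/(\mu p-p+1)}$. The feasible point $x_j=b^p$, $y=b$, $z=0$ has value at most $(\mu+1)b^p$. By (4), $\bar x_\tau\to0$ and its coordinates satisfy $x_j\le(\mu+1)b^p$. The constraint then gives $y\ge(\mu+1)^{1-\mu}b$.

By increasing $|z|$ we can increase $\rho$ while keeping $x$ and $y$ fixed. Optimality therefore requires $\omega\rho^{\omega-1}\ge\beta y\rho^{\beta-1}$. Since $\rho\ge y>0$, it follows that

$$
\|\bar x_\tau\|\ge\rho\ge(\beta y/\omega)^{1/(\omega-\beta)}\ge c\,b^{1/(\omega-\beta)} .
$$

The right-hand side is $c\,\tau^{\theta_2}$ in case (a) and $c\,\tau^{\theta_3}$ in case (b).

In the next example $\mathcal S$ is a curve. The leading smoothing costs of two products have a constant sum along this curve, so no point of it is preferred.

**EXAMPLE 2.4** Let $\omega>2$ and consider

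$$
\begin{aligned}
\min\ \ &x_1+\dots+x_{\mu-1}+wy+y^2+(1-u)(v_1+\dots+v_\mu)+|w-u^\mu|^\omega\\
\text{s.t.}\ \ &x_1\cdots x_{\mu-1}\,y=\tau,\qquad v_1\cdots v_\mu=\tau,\qquad w\ge0,\qquad 0\le u\le\tfrac14 .
\end{aligned}
$$

Here $\mathcal S=\{x=0,\ y=0,\ v=0,\ w=u^\mu,\ 0\le u\le\frac14\}$. This set has order $\omega$, because

$$
f\ge\sum_j x_j+y^2+\tfrac34\sum_j v_j+|w-u^\mu|^\omega\qquad\text{on }\mathcal F\cap X.
$$

On $\mathcal F_\tau$, the inequality of the means, applied to $x_1,\dots,x_{\mu-1},wy$ and to $v_1,\dots,v_\mu$, gives

$$
f\ge\mu\varepsilon\,(1+w^{1/\mu}-u).\tag{5}
$$

Let $u_0=\varepsilon^{1/(\mu\omega-1)}$. The feasible point $x_j=\sigma^2$, $y=\sigma$, $v_j=\varepsilon$, $w=0$, $u=u_0$ has value

$$
\mu\varepsilon-(\mu-1)\varepsilon u_0+\mu\sigma^2 .
$$

Since $\varepsilon u_0=\tau^{\omega/(\mu\omega-1)}$ and $\omega>2$, we have $\sigma^2=o(\varepsilon u_0)$. Comparison with (5) shows that $u-w^{1/\mu}\ge u_0/4$ at $\bar x_\tau$. Consequently

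$$
u^\mu-w\ \ge\ (u-w^{1/\mu})^\mu\ \ge\ 4^{-\mu}\,\tau^{1/(\mu\omega-1)} .
$$

The function $u^\mu-w$ is Lipschitz on $X$ and vanishes on $\mathcal S$. Hence $\operatorname{dist}(\bar x_\tau,\mathcal S)\ge c\,\tau^{1/(\mu\omega-1)}$. For even $\omega$ the data are polynomials.

The last example violates MPEC-LICQ.

**EXAMPLE 2.5** With $s=x_1+\dots+x_\mu$, consider

$$
\min\ t\quad\text{s.t.}\quad t\ge s-|z|^\omega,\quad t\ge \tfrac12s+|z|^\omega,\quad z\ge0,\quad x_1\cdots x_\mu=\tau .
$$

MPEC-MFCQ holds at the origin with the direction $(x,z,t)=(0,1,1)$. By the second constraint, the origin is a minimizer of order $\omega$. For given small $s$, the least feasible $t$ is $3s/4$, attained only at $z^\omega=s/4$. So $s=\mu\varepsilon$ at $\bar x_\tau$, and $z=(\mu/4)^{1/\omega}\tau^{1/(\mu\omega)}$.

## 3. Local coordinates and optimality conditions

We use the coordinates of [14] and [3, Section 4], with the inactive factors of each product absorbed into an active one.

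**LEMMA 3.1** *Let MPEC-LICQ hold at $x^*\in\mathcal F$. There is a local diffeomorphism, as smooth as the data and independent of $\tau$, that maps $x^*$ to $0$ and transforms the constraints of $P_\tau$ into*

$$
x_j\ge0\quad(j\in N),\qquad\qquad\prod_{j\in B}x_j=\tau\quad(B\in\mathcal B).\tag{6}
$$

*Here $N\subset\{1,\dots,n\}$, and $\mathcal B$ consists of disjoint nonempty subsets of $N$ with at most $\mu$ elements each. Under MPEC-MFCQ the same holds if the constraints $g_j\ge0$ are retained in addition to (6).*

PROOF. In each product at least one factor vanishes at $x^*$. Multiply one such factor by all factors of that product that are positive at $x^*$. This preserves its sign near $x^*$ and multiplies its gradient at $x^*$ by a positive number. Take the resulting vanishing factors as coordinates, together with the vanishing $g_j$ in the case of MPEC-LICQ. Complete them by affine functions and apply the inverse function theorem. The inactive constraints are redundant near $x^*$. □

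We call the sets $B\in\mathcal B$ *blocks*. The transformation is locally bi-Lipschitz. It therefore preserves convergence exponents and, with another constant $\kappa$, condition (2) near $x^*$. The transformed objective keeps its smoothness and is again denoted by $f$. Note that

$$
\min_{j\in B}x_j\le\tau^{1/|B|}\le\varepsilon\qquad\text{whenever $x$ satisfies (6).}\tag{7}
$$

The next lemma adapts [3, Lemmas 4.2, 5.1].

**LEMMA 3.2** *(a) Let MPEC-MFCQ hold at $x^*\in\mathcal F$. There are a neighborhood $U$ of $x^*$ and a constant $C$ such that, for small $\tau$, each point of $\mathcal F\cap U$ is within $C\varepsilon$ of $\mathcal F_\tau$, and each point of $\mathcal F_\tau\cap U$ is within $C\varepsilon$ of $\mathcal F$.*

*(b) Let $\mathcal S$ be a minimizing set of order $\omega$ on which MPEC-MFCQ holds. For small $\tau$, the set $\mathcal S_\tau$ is nonempty and consists of local minimizers of $P_\tau$. Moreover $\max_{x\in\mathcal S_\tau}\operatorname{dist}(x,\mathcal S)\to0$.*

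PROOF. (a) In the coordinates of Lemma 3.1, the direction $v$ from MPEC-MFCQ vanishes on all blocks. Near $0$ it satisfies $\nabla g_j^Tv\ge c>0$ for all $g_j$ active at $0$.

Starting from a point of $\mathcal F$, raise the coordinates of each block by a common amount until their product equals $\tau$. This amount is at most $\varepsilon$. Starting from a point of $\mathcal F_\tau$, replace a smallest coordinate of each block by zero. By (7), both moves have length $O(\varepsilon)$. Adding $C'\varepsilon v$, with $C'$ large enough, restores $g_j\ge0$ and leaves the blocks unchanged.

(b) By (a) and $\mathcal S\subset\operatorname{int}X$, the compact set $\mathcal F_\tau\cap X$ is nonempty and $f(\bar x_\tau)\le\varphi+O(\varepsilon)$. Every accumulation point of $\bar x_\tau$ for $\tau\to0$ thus lies in $\mathcal F\cap X$ and has value at most $\varphi$. It belongs to $\mathcal S\subset\operatorname{int}X$, and the assertions follow. □

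**LEMMA 3.3** *Let the constraints be given by (6).*

*(a) Let $x$ be a local minimizer of $P_\tau$, $\tau>0$. Then $x_j\partial_jf(x)=0$ for all $j$ outside the blocks, and there are numbers $\lambda_B$ with*

$$
x_j\,\partial_jf(x)=\lambda_B\qquad(j\in B,\ B\in\mathcal B).\tag{8}
$$

*(b) Let $\bar x$ be a local minimizer of $P$. Then $\partial_jf(\bar x)=0$ whenever $\bar x_j\ne0$. If $\bar x=0$, then $\partial_jf(0)\ge0$ for every $j$ in a block with at least two elements.*

PROOF. (a) A nonzero coordinate outside the blocks can be varied freely. For distinct $j,l\in B$, the pair $(x_j,x_l)$ can be replaced by $(e^tx_j,e^{-t}x_l)$. Differentiation at $t=0$ gives (8).

(b) Every block contains a zero coordinate of $\bar x$, so each nonzero coordinate can be varied freely. If $j\in B$ and $|B|\ge2$, then $te_j\in\mathcal F$ for small $t\ge0$. □

## 4. Convergence to a minimizing set

The comparison argument of [3, Corollary 5.1] uses only the distance between the feasible sets. It gives the exact answer under MPEC-MFCQ.

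**PROPOSITION 4.1** *Let $\mathcal S$ be a minimizing set of order $\omega\ge1$ on which MPEC-MFCQ holds. Then $\operatorname{dist}(\bar x_\tau,\mathcal S)=O(\tau^{1/(\mu\omega)})$. For each $\omega\ge2$ this exponent is exact, even among problems where $\mathcal S$ is a single point.*

PROOF. By Lemma 3.2 and the compactness of $\mathcal S$, there is a point $\hat x\in\mathcal F\cap X$ within $O(\varepsilon)$ of $\bar x_\tau$. Since $f(\bar x_\tau)\le\varphi+O(\varepsilon)$, also $f(\hat x)\le\varphi+O(\varepsilon)$. Now (2) gives $\operatorname{dist}(\bar x_\tau,\mathcal S)=O(\varepsilon+\varepsilon^{1/\omega})$. The lower bound is Example 2.5. □

Under MPEC-LICQ, the first order effects of moving from $\mathcal F_\tau$ to $\mathcal F$ and from $\mathcal F$ to $\mathcal F_\tau$ can be made to cancel.

**THEOREM 4.1** *Let the data be $C^2$, and let $\mathcal S$ be a minimizing set of order $\omega\ge2$ on which MPEC-LICQ holds. Then*

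$$
\operatorname{dist}(\bar x_\tau,\mathcal S)=O\big(\tau^{1/(\mu\omega-1)}\big).
$$

*The exponent is exact. For even $\omega$ it is attained with polynomial data.*

PROOF. The lower bounds are Example 2.1 for $\omega=2$ and Example 2.4 for $\omega>2$.

Suppose that the upper bound fails. Then there is a sequence $\tau\to0$ with points $x=\bar x_\tau\to x^*\in\mathcal S$ such that $\operatorname{dist}(x,\mathcal S)/\tau^{1/(\mu\omega-1)}\to\infty$. We work in the coordinates (6) at $x^*$. All points constructed below tend to $x^*$, so they lie in $X$.

Let $\bar x$ be a point of $\mathcal S$ nearest to $x$, and put

$$
d=\|x-\bar x\|,\qquad\eta=(\tau d)^{1/\mu},\qquad\xi=\eta/d .
$$

We have $d\to0$ and $\tau=o(d^{\mu\omega-1})$, hence $\tau=o(d^{2\mu-1})$. It follows that

$$
\tau=\eta^{\mu-1}\xi,\qquad\eta\le\varepsilon\le\xi=o(d),\qquad\xi^2\le\xi d=\eta .\tag{9}
$$

Call a block $B$ *small* if $\bar x_j=0$ and $x_j\le\xi$ for all $j\in B$. We claim that every other block $B$ contains an index $l$ such that

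$$
\lambda_B=O(\eta)\qquad\text{and}\qquad\partial_lf(\bar x)=O(d).\tag{10}
$$

Suppose first that $x_l>\xi$ for some $l\in B$. Then $|B|\ge2$, and the other coordinates of the block have a product less than $\eta^{\mu-1}\le\eta^{|B|-1}$. One of them is therefore less than $\eta$, and (8) gives $\lambda_B=O(\eta)$. Hence $\partial_lf(x)=\lambda_B/x_l=O(d)$. Since $\nabla f$ is Lipschitz, (10) follows.

Otherwise $x_j\le\xi$ on $B$, and $\bar x_l>0$ for some $l\in B$. Lemma 3.3(b) gives $\partial_lf(\bar x)=0$. Thus $\lambda_B=x_l\partial_lf(x)=O(\xi d)=O(\eta)$, which proves the claim.

Let $u$ be the vector that agrees with $x$ on the small blocks and is zero elsewhere. Define $\hat x\in\mathcal F$ from $x$ by setting to zero all coordinates of the small blocks and one smallest coordinate of each other block. By (7) and (9), $\|x-\hat x\|=O(\xi)$, so $\operatorname{dist}(\hat x,\mathcal S)\ge d/2$. Taylor's formula and (8)–(10) give

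$$
f(\hat x)=f(x)-\nabla f(x)^Tu-\sum_{B\text{ not small}}\lambda_B+O(\xi^2)=f(x)-\nabla f(x)^Tu+O(\eta).\tag{11}
$$

For each block that is not small, put $p_B=\xi e_l+\eta\mathbf 1_{B\setminus\{l\}}$, with $l$ from (10). The product over $B$ of the coordinates of $\bar x+tp_B$ is zero for $t=0$ and at least $\xi\eta^{\mu-1}=\tau$ for $t=1$. Choose $t_B\in(0,1]$ such that it equals $\tau$. Then

$$
x'=\bar x+u+\sum_{B\text{ not small}}t_Bp_B\ \in\ \mathcal F_\tau,\qquad\|x'-\bar x\|=O(\xi).
$$

By (10), $\nabla f(\bar x)^Tp_B=O(\eta)$. Also $(\nabla f(\bar x)-\nabla f(x))^Tu=O(d\xi)=O(\eta)$. Therefore

$$
f(x')=\varphi+\nabla f(x)^Tu+O(\eta).\tag{12}
$$

Since $f(x)\le f(x')$, relations (11) and (12) imply $f(\hat x)\le\varphi+O(\eta)$. By (2), $d^\omega=O((\tau d)^{1/\mu})$. This says $d^{\mu\omega-1}=O(\tau)$, a contradiction. □

## 5. Convergence to a single minimizer

We need a lemma on polyhedral cones. Its first estimate is a sign-preserving form of Hoffman's bound [6]. We will apply it to a principal submatrix of the Hessian. Zero sets of quadratic functions on polyhedra are used in a related way by Luo and Sturm [10].

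**LEMMA 5.1** *Let $H$ be a real matrix and $\mathcal N=\{z\ge0\mid Hz=0\}$. There is a constant $C$ such that, for every $w\ge0$ and $\delta>0$, we can write $w=v+z'+z''$ with $v\ge0$, $z',z''\in\mathcal N$ and*

$$
\|v\|\le C\|Hw\|,\qquad\|z'\|\le C\delta,\qquad v_l+z'_l\ge\min\{w_l,\delta\}\quad\text{for all }l .
$$

PROOF. Choose $z\in\mathcal N$ with $z\le w$ and with the largest possible sum of coordinates. Put $v=w-z$. By maximality, no nonzero element of $\mathcal N$ is supported in the support of $v$. For each nonempty index set with this property, $\|Hy\|$ has a positive minimum over the nonnegative unit vectors $y$ supported in it. There are finitely many index sets, so $\|v\|\le C\|Hv\|=C\|Hw\|$.

Fix generators $a^1,\dots,a^R$ of the cone $\mathcal N$, scaled so that all their nonzero entries are at least $1$. Write $z=\sum_it_ia^i$ with $t_i\ge0$, and put

$$
z'=\sum_i\min\{t_i,\delta\}\,a^i,\qquad z''=z-z' .
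$$

Then $z',z''\in\mathcal N$ and $\|z'\|\le \delta\sum_i\|a^i\|$. If $z''_l=0$, then $v_l+z'_l=w_l$. If $z''_l>0$, there is an $i$ with $t_i>\delta$ and $a^i_l\ge1$, so $z'_l\ge\delta$. □

**THEOREM 5.1** *Let $2\le k\le3$ and $\omega\ge k$, and let the data have smoothness $k$. Let $\bar x$ be a minimizer of order $\omega$ at which MPEC-LICQ holds. Then, with the numbers in (3),*

$$
\|\bar x_\tau-\bar x\|=O(\tau^\theta),\qquad\theta=\min\{\theta_1,\theta_2,\theta_3\}.
$$

*For all such $k,\omega$ and all $\mu\ge2$ the exponent is exact. It is attained by a problem with one product constraint and at most $\mu+1$ variables.*

PROOF. For $\omega>2$, Examples 2.2, 2.3(a) and 2.3(b) give lower bounds with the exponents $\theta_1$, $\theta_2$ and $\theta_3$. For $\omega=2$ we have $k=2$ and $\theta=1/(2\mu-1)$, and Example 2.1 applies.

For the upper bound we use the coordinates (6), with $\bar x=0$ and $f(0)=0$. Put

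$$
\gamma=\nabla f(0),\qquad h(y)=f(y)-\gamma^Ty .
$$

Suppose that, along a sequence $\tau\to0$, the points $x=\bar x_\tau$ and their norms $d=\|x\|$ satisfy $d/\tau^\theta\to\infty$. We have $d\to0$ by Lemma 3.2. Since $\theta\le\theta_2\le1/(2\mu-1)$,

$$
\varepsilon\le\sigma=o(d).\tag{13}
$$

After passing to a subsequence and reflecting coordinates outside $N$, we may assume $x\ge0$. We may likewise assume that the index sets defined below do not depend on $\tau$.

*Step 1: splitting the variables.* Let $A$ consist of all indices $j$ with $\gamma_j\ne0$, together with the index of one smallest coordinate of $x$ in each block on which $\gamma$ vanishes. Let $Z$ be the complement of $A$. Write $x=a+w$, with $a$ supported in $A$ and $w$ supported in $Z$.

By (7) and Lemma 3.3(a), $x_j\partial_jf(x)=O(\varepsilon)$ for every $j$. Hence $x_j=O(\varepsilon)$ whenever $\gamma_j\ne0$. Using (7) for the other indices in $A$, we get

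$$
\|a\|=O(\varepsilon),\qquad\|w\|=d-o(d).
$$

Let $K$ be the cone of nonnegative vectors supported in $Z$. Every block meets $A$, so small elements of $K$ are feasible for $P$. Since $\gamma$ vanishes on $Z$, condition (2) gives

$$
h(y)\ge\kappa\|y\|^\omega\qquad\text{for small }y\in K.\tag{14}
$$

Call a block *mixed* if it meets $Z$. A mixed block has at least two elements, so $\gamma\ge0$ on it by Lemma 3.3(b). Let $M(a)\ge0$ be the sum of $\gamma_ja_j$ over all indices in mixed blocks.

We will compare $x$ with points $x'=a'+w'\in\mathcal F_\tau$ that have the following properties:

* $w'\in K$ and $\|w'\|=O(d)$;
* $a'\ge0$ is supported in $A$, agrees with $a$ outside the mixed blocks, and satisfies $\|a'\|=O(\varepsilon)$.

Such points lie in $X$, so $f(x)\le f(x')$. Since $\nabla h(y)=O(\|y\|)$, this yields

$$
M(a)+h(w)\le M(a')+h(w')+O(\varepsilon d).\tag{15}
$$

*Step 2: the estimate for $C^2$ data.* Take $w'=\sigma\mathbf 1_Z$. For a mixed block $B$, let $\alpha=|B\cap A|$ and $\zeta=|B\cap Z|$. Then $\alpha,\zeta\ge1$ and $\alpha+\zeta\le\mu$, so $2\alpha+\zeta\le2\mu-1$. The choice

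$$
a'_j=\sigma^{(2\mu-1-\zeta)/\alpha}\le\sigma^2\qquad(j\in B\cap A)
$$

makes the product over $B$ equal to $\tau$. From (15) we obtain

$$
M(a)+h(w)=O(E),\qquad E:=\sigma^2+\varepsilon d,\tag{16}
$$

where both terms on the left are nonnegative. By (14), $d^\omega=O(\sigma^2+\varepsilon d)$, and so

$$
d=O\big(\sigma^{2/\omega}+\tau^{\theta_1}\big).
$$

If $\omega\ge2k-2$, then $\sigma^{2/\omega}=\tau^{\theta_2}$ and we have a contradiction. In particular, the case $k=2$ is settled. From now on let $\omega<2k-2$, which implies $k>2$.

The remaining steps construct a comparison point for which the cost $\sigma^2$ in (16) cancels.

*Step 3: a flat direction of the Hessian.* Put $Q=\nabla^2f(0)$ and $q(y)=\frac12y^TQy$. Smoothness $k$ gives

$$
\nabla(h-q)(y)=O(\|y\|^{k-1}),\qquad(h-q)(y)=O(\|y\|^k).\tag{17}
$$

By (14) and (17), $q\ge0$ on $K$.

Let $B$ be mixed and $j\in B\cap A$. If $\gamma_j>0$, then (16) gives $x_j=O(E)$. If $\gamma_j=0$, then $x_j\partial_jf(x)=O(\varepsilon d)$. In both cases $\lambda_B=O(E)$. By Lemma 3.3(a),

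$$
x_l\,\partial_lf(x)=O(E)\qquad\text{for all }l\in Z.
$$

Let $L=\{l\in Z\mid x_l>\sqrt E\}$. For $l\in L$ we have $\partial_lh(x)=\partial_lf(x)=O(\sqrt E)$. All coordinates of $x$ outside $L$ are $O(\sqrt E)$, because $\varepsilon\le\sigma\le\sqrt E$. With (17) it follows that

$$
\|Q_{LL}w_L\|=O(\Delta),\qquad\Delta:=\sqrt E+d^{k-1}.
$$

By (13) and $k>2$ we have $\Delta=o(d)$. In particular, $L$ is not empty.

Apply Lemma 5.1 to $H=Q_{LL}$ and $w_L$, with

$$
\delta=\tau^{1/(\mu k-k+1)} .
$$

Add the coordinates of $w$ in $Z\setminus L$ to the resulting vector $v$. This gives $w=v+z'+z''$ with $v,z',z''\in K$, where $z'$ and $z''$ are supported in $L$ and annihilated by $Q_{LL}$. Put $z=z'+z''$ and $\tilde w=v+z'$. Then $q(z)=q(z'')=0$ and

$$
\|w-z\|=O(\Delta),\qquad\|\tilde w\|=O(\Delta+\delta),\qquad\min\{w_l,\delta\}\le\tilde w_l\le w_l\quad(l\in Z).\tag{18}
$$

Since $z''$ minimizes $q$ on $K$, we have $y^TQz''\ge0$ for all $y\in K$. Hence

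$$
q(w)=q(\tilde w)+\tilde w^TQz''+q(z'')\ge q(\tilde w).\tag{19}
$$

*Step 4: the second comparison point.* Put $T=\delta^k$. Then $T^{\mu-1}\delta=\tau$ and $T\le\delta$, so $T\le\varepsilon$. Take $w'=\tilde w+T\mathbf 1_Z$. By (13) and (18), $\|w'\|=O(d)$. On a mixed block $B$, with $\alpha,\zeta$ as in Step 2, we define $a'$ as follows.

If $w_l\le\delta$ for all $l\in B\cap Z$, then $w'_l\ge w_l$ for these $l$. Multiplying the coordinates of $a$ in $B\cap A$ by a common factor in $(0,1]$ restores the product $\tau$.

Otherwise one of these $w'_l$ is at least $\delta$, and all of them are at least $T$. We give the coordinates in $B\cap A$ the common value that makes the product equal to $\tau$. This value is at most

$$
\big(\tau/(\delta T^{\zeta-1})\big)^{1/\alpha}=T^{(\mu-\zeta)/\alpha}\le T .
$$

Altogether $\|a'\|=O(\varepsilon)$ and $M(a')\le M(a)+O(T)$. Also $h(w')=h(\tilde w)+O(T)$. Using (15) and then (17)–(19), we find

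$$
h(w)\le h(\tilde w)+O(T+\varepsilon d)\le q(w)+O(T+\varepsilon d+\Delta^k).\tag{20}
$$

*Step 5: conclusion.* Since $q(z)=0$, relations (17) and (18) give

$$
h(z)=(h-q)(z)=(h-q)(w)+O(d^{k-1}\Delta).
$$

Moreover $\|z\|=d-o(d)$ and $\Delta^k\le d^{k-1}\Delta$. Thus (14) and (20) imply

$$
d^\omega=O(T+\varepsilon d+d^{k-1}\Delta).
$$

By the definitions of $\Delta$ and $E$,

$$
d^{k-1}\Delta\le\sigma d^{k-1}+\sqrt{\varepsilon d}\;d^{k-1}+d^{2k-2}\le\sigma d^{k-1}+\varepsilon d+2d^{2k-2}.
$$

The last term is $o(d^\omega)$ because $\omega<2k-2$. Therefore $d^\omega=O(\varepsilon d+\sigma d^{k-1}+T)$, which gives

$$
d=O\big(\varepsilon^{1/(\omega-1)}+\sigma^{1/(\omega+1-k)}+T^{1/\omega}\big)=O\big(\tau^{\theta_1}+\tau^{\theta_2}+\tau^{\theta_3}\big).
$$

This contradicts $d/\tau^\theta\to\infty$. □

For ordinary complementarity constraints the theorem takes the following form.

**COROLLARY 5.1** *Let $\mu=2$, and consider minimizers of order $\omega$ at which MPEC-LICQ holds.*

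*(a) For $C^2$ data the exact exponent is $2/(3\omega)$ if $2\le\omega\le4$, and $1/(2\omega-2)$ if $\omega\ge4$.*

*(b) For $C^{2,1}$ data and $\omega\ge3$ the exact exponent is $1/(2\omega-2)$. For integer $\omega$ it is attained with polynomial data.*

*(c) For $\omega=3$ and data of smoothness $k$ the exact exponent is*

$$
\frac29\quad\text{for }2\le k\le\frac52,\qquad
\frac1{12-3k}\quad\text{for }\frac52\le k\le\frac{3+\sqrt5}2,\qquad
\frac k{3k+3}\quad\text{for }\frac{3+\sqrt5}2\le k\le3 .
$$

PROOF. (a) For $k=2$ we have $\theta_2=\theta_3=2/(3\omega)$. This is at most $\theta_1$ exactly when $\omega\le4$.

(b) For $k=3$ we have $1/\theta_2=3\min\{\omega/2,\omega-2\}$ and $1/\theta_3=4\omega/3$. Both are at most $2\omega-2$ when $\omega\ge3$. The polynomial problem is Example 2.2.

(c) Here $\theta_3=k/(3k+3)\le\frac14=\theta_1$. For $k\le5/2$ we have $\theta_2=2/9\le\theta_3$. For $k\ge5/2$ we have $\theta_2=1/(12-3k)$, and $\theta_2\le\theta_3$ is equivalent to $k^2-3k+1\le0$. □

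We close with three remarks on the scope of these results.

**REMARK 5.1** The orders $1\le\omega<k$, which Theorem 5.1 omits, reduce to orders one and two. In the coordinates (6), $\mathcal F$ is locally a closed cone, and $\gamma^Ty\ge0$ on this cone.

If $\omega<2$, growth along rays forces $\gamma^Ty>0$ for each unit vector $y$ of the cone. So $\bar x$ has order one, and Proposition 4.1 gives the exponent $1/\mu$. It is attained by minimizing $x_1+\dots+x_\mu$ subject to $x_1\cdots x_\mu=\tau$, $x\ge0$.

If $2\le\omega<k$, growth along rays and (17) force $q(y)>0$ for each unit vector $y$ of the cone with $\gamma^Ty=0$. By compactness of the unit sphere, $\bar x$ has order two. The exact exponent is then $1/(2\mu-1)$, by Theorem 5.1 with $k=\omega=2$ and by Example 2.1.

**REMARK 5.2** Let $\omega\ge2$ be an integer and $k=\min\{\omega,3\}$. The exponent $\theta$ is attained with polynomial data if $\omega\le3$ (Example 2.1) or $\omega\ge2\mu$ (Example 2.2). The same is true for every even $\omega\ge4$. In that case $\theta=\min\{\theta_1,\theta_2\}$, and Example 2.3(a) can be replaced by

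$$
\min\ x_1+\dots+x_{\mu-1}+y^2-yz^{\omega/2}+z^\omega\quad\text{s.t.}\quad x_1\cdots x_{\mu-1}\,y=\tau,\quad x,y,z\ge0 .
$$

As before, the origin has order $\omega$ and $y\ge c\,\sigma$ at $\bar x_\tau$. Minimization in $z$ gives $z^{\omega/2}=y/2$, so $z\ge c'\tau^{\theta_2}$.

For $\mu=2$ these cases cover all integer orders $\omega\geq2$, so no further smoothness can improve the rate there. We do not determine the exact exponent for $C^\infty$ data when $\omega>3$ is not an integer, or when $\omega$ is odd and $5\le\omega<2\mu$.

**REMARK 5.3** The obstruction in Example 2.2 does not depend on the product form of the smoothing. Replace the set $\{x\ge0\mid x_1\cdots x_\mu=\tau\}$ by any closed subset of the nonnegative orthant at a small distance $\varepsilon'>0$ from the origin. At a minimizer we then have $\sum_jx_j\ge\varepsilon'$, and hence $z\ge(\varepsilon'/\omega)^{1/(\omega-1)}$. For (1) the distance is $\varepsilon'=\sqrt\mu\,\varepsilon$. So whenever $\theta=\theta_1$, no other such set at the same distance from the corner gives a better worst-case order.
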